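# Online shrinkage regression with regret governed by the degrees of freedom of the lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time online regression algorithm whose regret against an $L_1$-ball is polylogarithmic in the number of trials $T$ and the number of features $n$ whenever the batch lasso is sparse. Sparsity is measured by the degrees of freedom, essentially the expected number of variables selected after Gaussian noise is added to the outcomes. If this number is at most $k$ on every prefix of the data and at every noise level, the regret is $O(k^4\ln^5(nT))$. The bounded inputs and outcomes are otherwise arbitrary. No eigenvalue condition is imposed, and the selected variables may change at every trial. The hypothesis holds exactly when the batch lasso has a fast rate on every prefix. Every condition that ensures such a rate therefore also gives an efficient online guarantee.

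**Keywords** Regression · Lasso · Sparsity · Online learning · Competitive analysis

## 1 Introduction

In batch regression, the lasso of Tibshirani [1] fits a design $\mathbf X$ to outcomes $\mathbf y$ by solving

$$\min_{w\in\mathbb R^n,\ \|w\|_1\le P}\ \|\mathbf y-\mathbf Xw\|_2^2. \tag{1}$$

The problem is convex, and on favourable data its error depends on the number of selected variables rather than on $n$ [2]. Under a standard complexity assumption, no efficient method with sparse output achieves this on all designs [3].

In the online protocol, the learner sees $x_t\in\mathbb R^n$, announces $\gamma_t$ and is then told $y_t$. Its regret is its cumulative squared loss minus the value of (1). The aggregating algorithm for regression (AAR) has regret of order $n\ln T$ [4], and exponentiated gradient methods have regret of order $\sqrt{T\ln n}$ [5, 6]. Gerchinovitz [7] obtains order $s\ln(nT)$ against $s$-sparse weights, but by a mixture that is not known to be computable in polynomial time.

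Jamil and Bouchachia [8] sought an efficient method that combines the sparsity of the lasso with logarithmic regret and assumes nothing about the design. Their algorithm, OSLOG, makes one step of the deterministic Bayesian lasso [9] per trial. Its stated bound is still proportional to $n$, and it is conditional on the weights staying away from zero.

The efficient methods that avoid the factor $n$ restrict the data. Steinhardt et al. [10] need curvature on a fixed support and weak correlation with the other features. Gaillard and Wintenberger [11] need strong convexity or, for independent data, a Łojasiewicz condition. In a harder protocol with limited access to the features, [12] and [13] assume restricted isometry and compatibility, respectively.

We replace these conditions by sparsity of the lasso itself. Take the first $t$ examples, add independent $\mathcal N(0,\sigma^2)$ noise to their outcomes, and solve (1). Let $\mathrm{df}_t(\sigma)$ denote the degrees of freedom of this fit [14, 15]. It is within one of the expected number of non-zero weights in the sparsest solution. The noise is used only to define this quantity. The actual outcomes may be adversarial, and the algorithm never perturbs them.

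The contributions are:

1. A structure theorem. If the lasso has $k$ degrees of freedom, every feature that can carry weight in a nearly optimal solution lies close to one subspace of dimension $O(k)$ (Theorem 1).
2. A polynomial-time algorithm, online screened shrinkage regression (OSSR), with regret $O(k^4\ln^5(nT))$ whenever $\mathrm{df}_t(\sigma)\le k$ for all $t$ and $\sigma$. It does not know $k$, and a single suitable noise level suffices (Theorem 2).
3. A batch-to-online principle. Fast rates of the batch lasso on the prefixes, whatever their cause, imply polylogarithmic regret in polynomial time (Corollary 2).

To our knowledge, no earlier efficient algorithm has regret polylogarithmic in both $n$ and $T$ under sparsity of the lasso alone. The price is the fourth power of $k$, where the mixture of [7] is linear in the sparsity.

Section 2 derives OSSR and Section 3 proves its guarantee. Section 4 compares it with other approaches on explicit sequences, and Section 5 concludes.

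## 2 Derivation of OSSR

The learner knows a horizon $T\ge2$, a confidence level $\delta\in(0,1/2]$, the radius $P$, and bounds $\|x_t\|_\infty\le R$ and $|y_t|\le Y$. Put

$$A=1+PR/Y,\qquad \Lambda=\ln\big(nTA\ln(e^2/\delta)\big).$$

All constants hidden in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

Divide the outcomes by $Y$ and replace $x_t$ by $(P/Y)(x_t,-x_t)\in\mathbb R^N$, where $N=2n$. Then $|y_t|\le1$, $|x_{t,i}|\le A$, and the weights range over the probability simplex $\Delta\subset\mathbb R^N$. The proofs use only this form, so they also cover convex aggregation. Write

$$L_t^w=\sum_{s\le t}(y_s-w'x_s)^2,\qquad L_t^*=\min_{w\in\Delta}L_t^w,\qquad G_t(w)=L_t^w-L_t^*.$$

Let $X_i$ be the sequence of values of feature $i$ and $y$ the sequence of outcomes, both truncated at the trial under discussion.

Fix $t$, and let $\mu(z)$ be the projection of $z\in\mathbb R^t$ onto the polytope $\operatorname{conv}\{X_1,\dots,X_N\}$. This is the lasso fit to the outcomes $z$. Let $F$ be the smallest face containing $\mu(z)$. Near almost every $z$, the map $\mu$ is the projection onto the affine hull of $F$ [15]. Its Jacobian $J(z)$ is therefore an orthogonal projector of rank $\dim F$, and $J(z)(z-\mu(z))=0$. For $g\sim\mathcal N(0,\mathbf I)$, define

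$$\mathrm{df}_t(\sigma)=\mathbb E\operatorname{tr}J(y+\sigma g)=\sigma^{-1}\,\mathbb E\langle g,\mu(y+\sigma g)\rangle. \tag{2}$$

The second equality is Gaussian integration by parts. By Carathéodory's theorem, some solution uses at most $\dim F+1$ features. Almost surely none uses fewer than $\dim F$, since the fit has a density on $F$.

We start with a form of the level-one inequality (compare [18]).

**Lemma 1** *Let $c\ge0$ be $H$-Lipschitz on $\mathbb R^t$ with $H\ge4$, and let $z=y+\sigma g$. Then*

$$\|\mathbb E\nabla c(z)\|\le1+3\sqrt{\ln H}\ \mathbb Ec(z)/\sigma.$$

*Proof* Let $v$ be a unit vector and $\theta=2\sqrt{\ln H}$. Then $\mathbb E(\langle v,g\rangle-\theta)_+^2\le e^{-\theta^2/2}=H^{-2}$. The Gaussian Poincaré inequality gives $(\mathbb Ec^2)^{1/2}\le\mathbb Ec+\sigma H$. By integration by parts and Cauchy–Schwarz,

$$\sigma\langle v,\mathbb E\nabla c\rangle=\mathbb E[\langle v,g\rangle c]\le\theta\,\mathbb Ec+\mathbb E[(\langle v,g\rangle-\theta)_+c]\le(\theta+H^{-1})\,\mathbb Ec+\sigma.\qquad\square$$

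**Theorem 1** *Let $k\ge1$, $\mathrm{df}_t(\sigma)\le k$ and $H=4A\sqrt T$.*

*(i) There is a subspace $V_t\subseteq\mathbb R^t$ of dimension at most $3k$ such that, for all $w\in\Delta$,*

$$\sum_iw_i\operatorname{dist}(X_i,V_t)\le1+3\sqrt{\ln H}\ \frac{G_t(w)+2\sigma^2k}{\sigma}.$$

*(ii) Some $u\in\Delta$ with at most $4k$ non-zero entries has $G_t(u)\le6\sigma^2k$.*

*Proof* Write $z=y+\sigma g$, $\mu=\mu(z)$ and $J=J(z)$. The slack of feature $i$ in the optimality conditions is

$$c_i(z)=2\langle z-\mu,\ \mu-X_i\rangle\ge0.$$

It is continuous and piecewise quadratic. Since $J(z-\mu)=0$, its gradient is $2(\mathbf I-J)(\mu-X_i)$ almost everywhere. Hence $c_i$ is $H$-Lipschitz.

Let $\mathrm{Risk}_t(\sigma)=\mathbb E\|y-\mu\|^2-L_t^*$, which is non-negative. We have $2\langle y-\mu,\mu-Xw\rangle\le L_t^w-\|y-\mu\|^2$, so (2) gives

$$0\le\sum_iw_i\,\mathbb Ec_i\le G_t(w)-\mathrm{Risk}_t(\sigma)+2\sigma^2\mathrm{df}_t(\sigma). \tag{3}$$

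(i) Put $\bar J=\mathbb EJ$ and $\nu=\mathbb E[(\mathbf I-J)\mu]$, so that

$$\mathbb E\nabla c_i=2\big(\nu-(\mathbf I-\bar J)X_i\big).$$

The matrix $\bar J$ is positive semidefinite with trace at most $k$. Let $\Pi$ project onto its eigenvectors with eigenvalue at most $1/2$. Then $\mathbf I-\Pi$ has rank at most $2k$.

Let $U$ invert $\mathbf I-\bar J$ on the range of $\Pi$ and vanish on the orthogonal complement. Then $\|U\|\le2$ and $U(\mathbf I-\bar J)=\Pi$. For $V_t=\operatorname{range}(\mathbf I-\Pi)+\mathbb R\,U\nu$ we obtain

$$\operatorname{dist}(X_i,V_t)\le\|\Pi X_i-U\nu\|\le\|\mathbb E\nabla c_i\|.$$

Apply Lemma 1, multiply by $w_i$, sum over $i$ and use (3).

(ii) Taking an optimal $w$ in (3) gives $\mathrm{Risk}_t(\sigma)\le2\sigma^2k$. By Markov's inequality, each of the events $\|y-\mu\|^2-L_t^*>6\sigma^2k$ and $\dim F>3k$ has probability at most $1/3$. Choose $z$ outside both and apply Carathéodory's theorem. □

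Theorem 1 suggests treating a few directions by ridge regression and the remainder by an $L_1$ method. Such splittings appear in batch estimation [16, 17]. Online, there is a further difficulty: the subspace may change at every trial, and learning each change would cost too much regret. We therefore build experts that each freeze one subspace, and choose the subspaces so that a sparse comparator needs only a few of these experts.

**The experts.** Let $S=(Z_\alpha)$ be a finite family of sequences bounded by $A$, and let $I$ be a set of trials. The ridge distance of a sequence $v$ from $S$ is defined by

$$\rho_I^\lambda(v,S)^2=\min_\beta\Big\{\sum_{t\in I}\Big(v_t-\sum_\alpha\beta_\alpha Z_{\alpha,t}\Big)^2+\lambda\|\beta\|^2\Big\}.$$

It is a seminorm in $v$, non-decreasing in $I$ and non-increasing in $S$. We abbreviate $\rho_I=\rho_I^{1/T}$ and $r_t=\rho^1_{[1,t]}$.

The expert $\mathcal E(b,S)$ starts at trial $b+1$. Put

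$$z_t=(Z_{\alpha,t})_\alpha,\qquad M_t=T^{-1}\mathbf I+\sum_{b<s<t}z_sz_s',\qquad q_t=(1+z_t'M_t^{-1}z_t)^{-1}.$$

Let $p_t(v)=z_t'M_t^{-1}\sum_{b<s<t}z_sv_s$ be the ridge forecast of $v_t$, and let $\tilde x_{t,i}=x_{t,i}-p_t(X_i)$.

The expert keeps a weight $\omega_{i,\eta}$, initially $\eta/N$, for every $i\le N$ and every power of two $\eta\in[1/(16+16A\sqrt T),\,1/8]$. The pair $(i,\eta)$ is *active* at trial $t$ if $8\eta q_t|\tilde x_{t,i}|\le1$. Let $w_{t,i}$ be the sum of the active weights of feature $i$. The expert predicts

$$\gamma_t^{\mathcal E}=\operatorname{clip}_{[-1,1]}\big(p_t(y)+w_t'\tilde x_t\big).$$

It then sets $\ell_t=2q_t(\gamma_t^{\mathcal E}-y_t)\tilde x_t$ and multiplies each active weight by $1-\eta\ell_{t,i}$. This is the update of [19]. Active pairs have $\eta|\ell_{t,i}|\le1/2$, so all weights stay positive.

**Lemma 2** *For every interval $I=(b,e]$ with $e\le T$ and every $u\in\Delta$,*

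$$\sum_{t\in I}\big[(\gamma_t^{\mathcal E}-y_t)^2-(u'x_t-y_t)^2\big]\le O(\Lambda)\Big(1+|S|+\sum_iu_i\,\rho_I(X_i,S)\Big).$$

*Proof* We use the recursive least squares identity (see [20]), valid for every sequence $v$:

$$\sum_{t\in I}q_t\,(v_t-p_t(v))^2=\rho_I(v,S)^2. \tag{4}$$

Let $f_t(w)=p_t(y)+w'\tilde x_t$ and $\gamma=\gamma_t^{\mathcal E}$. Clipping ensures $(\gamma-y_t)(\gamma-f_t(w_t))\le0$. By convexity of the square,

$$(\gamma-y_t)^2\le q_t(f_t(u)-y_t)^2+4(1-q_t)+\ell_t'(w_t-u).$$

We sum the three terms over $I$.

Since $p_t$ is linear, (4) applied to $v=y-Xu$ bounds the first sum by the loss of $u$ on $I$. For the second,

$$\sum_{t\in I}(1-q_t)\le\sum_{t\in I}\ln(1/q_t)=\ln\det(TM_{e+1})\le|S|\ln(1+T^2A^2).$$

For the third, put $\rho_i=\rho_I(X_i,S)\le A\sqrt T$, and let $\eta_i$ be the largest power of two not exceeding $1/(8+8\rho_i)$. By (4), the pair $(i,\eta_i)$ is active throughout $I$, and $\eta_i^2\sum_t\ell_{t,i}^2\le1/4$. Let $\omega_i$ be its weight after trial $e$. The updates telescope, giving

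$$\sum_{t\in I}\ell_t'w_t\le O(\Lambda)-\sum_i\omega_i/\eta_i.$$

The inequality $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$ gives

$$-\eta_i\sum_{t\in I}\ell_{t,i}\le\ln\omega_i+\ln(N/\eta_i)+1/4.$$

Multiply this by $u_i/\eta_i$, sum over $i$ and add the previous display. Since $u_i\ln\omega_i\le\omega_i$ and $1/\eta_i\le16(1+\rho_i)$, the third sum is at most $O(\Lambda)(1+\sum_iu_i\rho_i)$. □

**The selectors.** An *atom* is a pair $\alpha=(i,a)$, where $a\in[1/(2AT),1]$ is a power of two. Its sequence is $Z_\alpha=aX_i$. Let $h=O(\Lambda)$ be the least integer such that there are at most $2^h$ atoms.

A *selector* has two parameters, $Q$ and $\tau$. It calls $(i,a)$ *alive* at time $t$ if

$$\text{some }w\in\Delta\text{ has }w_i\ge a\text{ and }G_t(w)\le Q. \tag{5}$$

It maintains a working set $S$ of alive atoms. Each alive atom $\alpha$ also has a reference set $W_\alpha\subseteq S$, and raises an *alarm* when $W_\alpha$ no longer approximates it. Each alarm doubles its chance of entering $S$, in the spirit of Clarkson's reweighting [21]. The experts are combined as specialists [22], with new ones started at every trial as in [23].

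**Algorithm 1** OSSR

```
Initialise: for each pair (Q, τ) of powers of two in [1, 16T], create
            ⌈log₂(1/δ)⌉ independent selectors, each with S = ∅
FOR t = 1, ..., T
  (1) Read x_t. Predict the weighted mean γ_t of the experts started
      so far (0 if there are none)
  (2) Read y_t. Multiply the weight of each expert E by
      exp( [(γ_t − y_t)² − (γ_t^E − y_t)²] / 8 )
  (3) FOR each selector
      (a) Find the alive atoms by (5). Delete all other atoms from S
          and from every reference set
      (b) For each alive α that was not alive at t − 1 (for all alive α
          if t = 1), set W_α = ∅ and j_α = 0
      (c) WHILE some alive α has r_t(Z_α, W_α) > τ, take the first one:
              j_α = j_α + 1                          (an alarm)
              with probability 2^(j_α − h), add α to S
              W_α = S
      (d) Call the resulting set S_t. Start E(t, S_t) with weight 1
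END FOR
```

A *life* is an atom together with a maximal interval on which it is alive. Once $\alpha$ enters $S$, it stays in $W_\alpha$ for the rest of that life, so $r_t(Z_\alpha,W_\alpha)\le1\le\tau$. The $h$-th alarm always succeeds. Hence **each life has at most $h$ alarms**.

*Remark 1* Condition (5) is decided by convex quadratic programming, and each ridge distance requires one linear system. OSSR therefore uses a number of arithmetic operations, exponentials and convex quadratic programs that is polynomial in $n$, $T$, $\ln A$ and $\ln(1/\delta)$. The degree of this polynomial does not depend on the sparsity.

## 3 Analysis of the performance guarantee

We state the guarantee in the original units. Let $L_T(\mathrm{OSSR})$ denote the cumulative squared loss of the algorithm.

**Theorem 2** *There is an absolute constant $C$ with the following property. Fix any sequence with $\|x_t\|_\infty\le R$ and $|y_t|\le Y$. Suppose that $k\ge1$ and $\sigma\ge CYk^{3/2}\Lambda^{5/2}$ satisfy $\mathrm{df}_t(\sigma)\le k$ for all $t\le T$. Then, with probability at least $1-\delta$,*

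$$L_T(\mathrm{OSSR})\le\min_{\|w\|_1\le P}L_T^w+7\sigma^2k.$$

The proof rests on two lemmas. The first shows that the working set stays small, however many atoms pass through it.

**Lemma 3** *Consider a selector with $\tau\ge4$. Suppose that, for every $t$, the sequences of the atoms alive at $t$ lie within distance $\tau/4$ of a subspace of $\mathbb R^t$ of dimension at most $3k$. Then $\max_t|S_t|=O(k\Lambda)$ with probability at least $1/2$.*

*Proof* Fix $t$, and let $\mathcal A$ be the set of lives that contain time $t$. This set depends on the data but not on the coins. During the run up to time $t$, let $B$ be the current set of lives in $\mathcal A$ that have entered $S$. The set $B$ only grows, and it ends as $S_t$.

Consider the alarms of lives in $\mathcal A$ up to time $t$. Call an alarm of $\alpha$ *fresh* if $r_t(Z_\alpha,B)>\tau$ just before its coin is tossed, and *stale* otherwise. Here $r_t$ uses all $t$ trials, even if the alarm occurs earlier. Since the sequence is fixed, the type of an alarm is determined by the previous coins. Let $n_f,n_s$ be the numbers of successful fresh and stale alarms. Let $\pi_f,\pi_s$ be the sums of the success probabilities of all fresh and all stale alarms.

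*Fresh alarms.* Let $Z$ be the $t\times n_f$ matrix of the freshly admitted sequences, in order of admission. By the Schur complement formula, appending a column $v$ multiplies $\det(\mathbf I+Z'Z)$ by $1+r_t(v,\text{earlier columns})^2$. This exceeds $\tau^2$, because the earlier columns belong to $B$.

Write $Z=Z_1+Z_2$, with the columns of $Z_1$ in the given subspace and those of $Z_2$ orthogonal to it. Then $Z'Z=Z_1'Z_1+Z_2'Z_2$, and

$$\tau^{2n_f}\le\det(\mathbf I+Z_1'Z_1)\det(\mathbf I+Z_2'Z_2)\le(1+2^hA^2T)^{3k}\,(1+\tau^2/16)^{n_f}.$$

The last step uses the rank of $Z_1$ and Hadamard's inequality. Since $1+\tau^2/16\le\tau^2/8$, we always have $n_f\le D$ for some $D=O(k\Lambda)$. Determinant counts of this kind are standard in online row sampling [24].

*Stale alarms.* After a stale alarm, $W_\alpha$ contains the current $B$, whose members stay alive until time $t$. By monotonicity of the ridge distance, $\alpha$ raises no further alarm up to time $t$. Thus each life has at most one stale alarm. Either it is the first alarm of that life, with success probability $2^{1-h}$, or it has twice the success probability of the fresh alarm before it. Since $|\mathcal A|\le2^h$,

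$$\pi_s\le2\pi_f+2.$$

*Deviations.* A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ee^{p/2-\xi}\le1$ and $\mathbb Ee^{\xi-2p}\le1$. Applying this conditionally along the boundedly many alarms gives

$$\mathbb Ee^{\pi_f/2-n_f}\le1,\qquad \mathbb Ee^{n_s-2\pi_s}\le1.$$

Put $x=\ln(4T)$. With probability at least $1-1/(2T)$, both $\pi_f\le2(D+x)$ and $n_s\le2\pi_s+x$ hold. In that case

$$|S_t|=n_f+n_s\le9D+9x+4.$$

A union bound over $t$ completes the proof. □

The second lemma treats a sparse comparator that stays close to the lead.

**Lemma 4** *Suppose that some selector with parameters $(Q,\tau)$ has $\max_t|S_t|=O(k\Lambda)$. Let $u\in\Delta$ have at most $4k$ non-zero entries, and let $G_t(u)\le Q$ for all $t_0<t\le t_1$. Then*

$$\sum_{t_0<t\le t_1}\big[(\gamma_t-y_t)^2-(u'x_t-y_t)^2\big]\le O\big(k^2\Lambda^3+k^{3/2}\Lambda^2\tau\big).$$

*Proof* The map $\gamma\mapsto e^{-(\gamma-y_t)^2/8}$ is concave on $[-1,1]$, so step (2) does not increase the total weight. Each weight is therefore at most the total number of experts. It follows that the regret of OSSR to any expert, from the start of that expert to any later trial, is $O(\Lambda)$.

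For each $i$ with $u_i\ge1/(AT)$, choose the atom $(i,a)$ with $u_i/2<a\le u_i$. By (5), it is alive throughout $(t_0,t_1]$, so it has at most $h$ alarms there.

Call $t_0+1$ and all alarm times of the chosen atoms in $(t_0,t_1]$ *breaks*. There are $m\le1+4kh=O(k\Lambda)$ of them, and each costs OSSR at most $4$. The remaining trials form at most $m$ intervals $I$, each beginning just after a break $b(I)$. Apply Lemma 2 to $\mathcal E(b(I),S_{b(I)})$ on each interval. The regret is then at most

$$O(k^2\Lambda^3)+O(\Lambda)\sum_iu_i\sum_I\rho_I(X_i,S_{b(I)}). \tag{6}$$

Fix a chosen atom $\alpha=(i,a)$. Its own alarm times cut $(t_0,t_1]$ into at most $h+1$ stretches. Each stretch begins at a break and contains no later alarm of $\alpha$, and every interval $I$ lies inside one stretch.

Let $e$ be the last time of a stretch, and let $W$ be the value of $W_\alpha$ at the end of trial $e$. Then $r_e(Z_\alpha,W)\le\tau$. Between alarms, $W_\alpha$ only shrinks and remains a subset of $S$. Hence $W\subseteq S_b$ for every time $b$ in the stretch.

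The coefficients $\beta$ that attain $r_e(Z_\alpha,W)$ can therefore be used on every interval $I$ of the stretch. These intervals are disjoint, there are at most $T$ of them, and each pays the penalty $\|\beta\|^2/T$. So their values of $\rho_I(Z_\alpha,S_{b(I)})^2$ sum to at most $\tau^2$. Summing over the stretches and applying Cauchy–Schwarz gives

$$u_i\sum_I\rho_I(X_i,S_{b(I)})\le2\sum_I\rho_I(Z_\alpha,S_{b(I)})\le2\tau\sqrt{m(h+1)}=O(\sqrt k\,\Lambda\tau).$$

If instead $u_i<1/(AT)$, the left-hand side is at most $u_iAT\le1$. Substitute these bounds into (6) for the at most $4k$ non-zero entries of $u$. □

*Proof of Theorem 2* We use the normalisation $Y=1$. If $\sigma^2k>T$, there is nothing to prove, since the loss is at most $4T$. Otherwise choose powers of two with

$$7\sigma^2k\le Q<14\sigma^2k,\qquad4\tau_0\le\tau<8\tau_0,\qquad\text{where }\tau_0=1+48\sigma k\sqrt{\ln H}.$$

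Both lie in $[1,16T]$ if $C$ is large enough.

If $(i,a)$ is alive at $t$, then (5) and Theorem 1(i) give $\operatorname{dist}(aX_i,V_t)\le\tau_0\le\tau/4$. So Lemma 3 applies. With probability at least $1-\delta$, one of the independent selectors with these parameters has $\max_t|S_t|=O(k\Lambda)$. We work on this event.

Since $\tau=O(\sigma k\sqrt\Lambda)$, the bound of Lemma 4 is

$$O\big(k^2\Lambda^3+\sigma k^{5/2}\Lambda^{5/2}\big)\le\sigma^2k$$

for large enough $C$.

We now show by induction on $t_1$ that $L_{t_1}(\mathrm{OSSR})\le L_{t_1}^*+7\sigma^2k$. Take $u$ from Theorem 1(ii) at time $t_1$. Let $t_0$ be the last time up to $t_1$ with $G_{t_0}(u)>Q$, or $0$ if there is none. Since $G_{t_1}(u)\le6\sigma^2k<Q$, we have $t_0<t_1$. Lemma 4 gives

$$L_{t_1}(\mathrm{OSSR})-L_{t_1}^*\le\big[L_{t_0}(\mathrm{OSSR})-L_{t_0}^*\big]-G_{t_0}(u)+G_{t_1}(u)+\sigma^2k.$$

The last two terms sum to at most $7\sigma^2k$. If $t_0=0$, the first two vanish. If $t_0>0$, the bracket is at most $7\sigma^2k$ by induction, while $G_{t_0}(u)>Q\ge7\sigma^2k$. The claim follows in both cases. □

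The induction explains why the number of changes of support does not enter the bound. A new leader that comes from far behind gains more while catching up than the learner spends in following it.

**Corollary 1** *If $k\ge1$ and $\mathrm{df}_t(\sigma)\le k$ for all $t\le T$ and all $\sigma\ge Y$, then with probability at least $1-\delta$,*

$$L_T(\mathrm{OSSR})\le\min_{\|w\|_1\le P}L_T^w+O(Y^2k^4\Lambda^5).$$

*Proof* Take $\sigma=CYk^{3/2}\Lambda^{5/2}$ in Theorem 2. □

*Remark 2* Suppose that every input entry and outcome is written with $b$ bits. Replace $\delta$ by $2^{-b(n+1)T}\delta$ and take a union bound. The guarantee then holds for all such sequences at once, and hence against an adaptive adversary. The running time remains polynomial, and $\Lambda$ grows by only $O(\ln(bnT))$. Clipped versions of AAR and exponentiated gradient can also be added as experts, which retains their guarantees up to $O(Y^2\Lambda)$.

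We next relate the hypothesis to batch estimation. The quantity $\mathrm{Risk}_t(\sigma)$ from the proof of Theorem 1 is the excess prediction risk of the lasso when the true mean is $y$ and the noise has variance $\sigma^2$. For feasible $u$, let $\mathcal C$ be the cone generated by the vectors $X(w-u)$ with $w$ feasible. Its statistical dimension is

$$\mathrm{sd}_t(u)=\mathbb E\Big(\sup_{v\in\mathcal C,\ \|v\|\le1}\langle g,v\rangle\Big)^2.$$

The next comparison uses standard arguments for least squares under convex constraints [25, 26]. We include its proof for completeness.

**Theorem 3** *For every $t$,*

$$\sup_{\sigma>0}\mathrm{df}_t(\sigma)\le\sup_{\sigma>0}\frac{\mathrm{Risk}_t(\sigma)}{\sigma^2}\le2\sup_{\sigma>0}\mathrm{df}_t(\sigma). \tag{7}$$

*Moreover, every feasible $u$ satisfies*

$$\mathrm{df}_t(\sigma)\le4\,\mathrm{sd}_t(u)+G_t(u)/(2\sigma^2). \tag{8}$$

*Proof* Let $\Gamma(\sigma)=\mathbb E\max_w[2\sigma\langle g,Xw\rangle-G_t(w)]$. This function is convex and non-negative. The maximising fit is unique and equals $\mu(y+\sigma g)$. By (2) and the envelope theorem,

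$$\sigma\Gamma'(\sigma)=2\sigma^2\mathrm{df}_t(\sigma)=\Gamma(\sigma)+\mathrm{Risk}_t(\sigma).$$

This gives the right inequality of (7). It also shows that $\Gamma(\sigma)/\sigma$ tends to $0$ as $\sigma\to0$ and has derivative $\mathrm{Risk}_t(\sigma)/\sigma^2$. If this derivative never exceeds $k$, then $\Gamma(\sigma)\le k\sigma^2$, and so $\mathrm{df}_t(\sigma)\le k$. This is the left inequality.

By convexity,

$$2\sigma^2\mathrm{df}_t(\sigma)\le\Gamma(2\sigma). \tag{9}$$

Since $G_t(w)\ge\|Xw-\mu(y)\|^2$, we have $G_t(w)\ge\frac12\|X(w-u)\|^2-G_t(u)$. Centring the maximum at $u$ and extending it to $\mathcal C$ gives $\Gamma(2\sigma)\le G_t(u)+8\sigma^2\mathrm{sd}_t(u)$. Now (8) follows from (9). □

**Corollary 2** *Let $k\ge1$. Suppose that each prefix satisfies at least one of the following:*

*(a) the batch lasso has the fast rate $\mathrm{Risk}_t(\sigma)\le k\sigma^2$ for all $\sigma>0$;*

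*(b) some feasible $u_t$ has $\mathrm{sd}_t(u_t)\le k$ and $G_t(u_t)\le Y^2k^4$.*

*Then OSSR has regret $O(Y^2k^4\Lambda^5)$ with probability at least $1-\delta$.*

*Proof* Take $\sigma=CY(5k)^{3/2}\Lambda^{5/2}$. By Theorem 3, $\mathrm{df}_t(\sigma)\le5k$ for every $t$. Apply Theorem 2. □

## 4 Comparative study

The comparisons in this section are analytic and use the original coordinates.

**Eigenvalue conditions are a special case.** Let $\|u\|_1=P$, and let $u$ have support $E$ of size $s$. Suppose that the first $t$ inputs satisfy the compatibility condition [2]

$$\sqrt s\,\|Xv\|\ge\kappa\,\|v_E\|_1\max_j\|X_j\|\qquad\text{whenever }\|v_{E^c}\|_1\le\|v_E\|_1.$$

Every $v=w-u$ with $w$ feasible lies in this cone, and $\langle g,Xv\rangle\le2\|X'g\|_\infty\|v_E\|_1$. Therefore

$$\mathrm{sd}_t(u)=O\big(s\ln(2n)/\kappa^2\big). \tag{10}$$

Corollary 2 thus applies whenever each prefix has a nearly optimal vector of this kind. The vector may differ from one prefix to the next. Short prefixes need no condition, since $\mathrm{sd}_t\le t$.

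**Reweighting or refitting does not suffice.** Let $P=R=Y=1$. First take $n=1$, $x_t=1$, $y_1=0$ and $y_t=1$ for $t>1$, so that $\mathrm{df}_t\le1$. The weight of OSLOG becomes zero after the first trial and stays there. Its regret is at least $T-1$. This sequence lies outside the non-vanishing hypothesis of [8].

Solving (1) afresh at every trial also fails. Take $n=T+1$, $y_t=1$, $x_{t,t}=0$ and $x_{t,i}=1-i/n^2$ for $i\ne t$. After $t$ trials, the coordinate vector $e_{t+1}$ leaves a constant positive residual, and column $t+1$ has strictly the largest sum in absolute value. So $e_{t+1}$ is the unique lasso solution, and it predicts $0$ at the next trial. Since $e_n$ has total loss below $1$, the regret is at least $T-2$.

In this example the lasso selects $T$ different variables. For $t<T$, the compatibility constant at its solution is $O(n^{-2})$, as the direction $e_{t+2}-e_{t+1}$ shows. However, every column is within distance $1$ of the constant sequences. Splitting $g$ along this line and its orthogonal complement gives

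$$\Gamma(\sigma)\le\sigma^2+2\sigma\sqrt{2\ln(2n)}.$$

By (9), Theorem 2 applies with $k=3$. For fixed $\delta$, OSSR has regret $O(\ln^5T)$.

**The role of the prefixes.** One might hope to assume sparsity only at the final trial. That would solve unrestricted sparse regression, as the following argument shows.

Take any sequence and any $s$-sparse $u$ with $\|u\|_1=P$. Put $\varepsilon=\min(R,Y/P)$, and append $r$ copies of $(\varepsilon e_i,\varepsilon u_i)$ for every $i$. If $r\varepsilon^2\ge TR^2$, the extended design has $\kappa^2\ge1/2$. The final gap of $u$ is at most $\|X'(y-Xu)\|^2/(r\varepsilon^2)$, which is below $Y^2$ for a polynomially large $r$ that does not depend on $u$. By (8) and (10), the final degrees of freedom are $O(s\ln(2n))$ for all $\sigma\ge Y$.

The appended trials cost $u$ nothing, so they cannot reduce the learner's regret to $u$. A version of Corollary 1 that used only the final trial would therefore give regret polynomial in $s$ and $\Lambda$ against every such $u$ on every sequence. We know of no polynomial-time method that achieves this.

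## 5 Conclusion

Sparsity of the lasso on the prefixes of a sequence is enough for polylogarithmic regret in polynomial time. No stochastic model, eigenvalue condition, unique solution or stable support is required. By (7), the condition at all noise levels is equivalent, up to a factor of two, to a fast rate for the batch lasso.

Three questions remain open. We do not know the smallest exponent of $k$ attainable in polynomial time. Our proof needs sparsity at a noise level that grows with $k$, so it does not decide whether sparsity of the unperturbed lasso suffices. Finally, OSSR keeps an expert for every starting time and does not output sparse weights, and a lighter algorithm with the same guarantee would be useful.
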